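# POLICY OPTIMIZATION WITH RARE POLICY SWITCHES: A COUNTEREXAMPLE AND A SHORT PROOF OF THE CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm OPORS makes only logarithmically many policy updates and is claimed to have $\tilde O(d^2H^2\sqrt T)$ regret in linear Markov decision processes (MDPs). We show that this claim is false as stated. On an MDP with two states and two actions, the regret over $K$ episodes is $\Omega(K/\log K)$ for every constant stepsize. We then change one line of the algorithm, mixing the previous policy with the uniform policy before each update. For the corrected algorithm we give a short proof of the claimed bound under the same assumption. A smaller confidence radius improves the bound to $\tilde O(\sqrt{d^3H^3T})$. The only concentration results used for the upper bound are Hoeffding's lemma and the Azuma–Hoeffding inequality.

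## 1 INTRODUCTION

Policy optimization is harder to analyze in linear MDPs than value iteration. An exponential-weights policy depends on all earlier $Q$-value estimates, so the class of value functions grows with each update (Zhong & Zhang, 2023). Sherman et al. (2024) obtain $\sqrt T$ regret by adding a reward-free warm-up phase. Cassel & Rosenberg (2024) replace the warm-up by a contraction of the features. Both methods update the policy in every episode of their main phase.

The manuscript *Provably Efficient Policy Optimization with Rare Policy Switches*, cited here as [S], proposes to limit this growth by updating rarely. Its main theorem, [S, Theorem 3.1], asserts that its algorithm OPORS has regret $\tilde O(\frac{\eta}{\log\eta}d^2H^2\sqrt T)$, where $\eta$ is the switching parameter. The argument combines a mirror-descent bound with a cover of the policy class. We consider the following question:

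> **Q**: *Does this guarantee have a short, elementary proof?*

For the algorithm exactly as printed, the guarantee is false, so **we do not prove the theorem verbatim**. After a one-line correction, the answer is yes. Our results are the following.

- We refute [S, Theorem 3.1] for every choice of its constant and its stepsize, and we locate the invalid step in its proof (Theorem 4.1).

- We prove the claimed bound for the corrected algorithm, with the same critic, switching rule and stepsizes (Theorem 3.1 and Corollary 3.2). The proof also permits a smaller bonus, which saves a factor of $\sqrt{dH}$.

- The proof consists of three short lemmas, all proved here. It needs no mirror-descent regret bound, cover of a policy class, auxiliary MDP, or self-normalized vector inequality.

## 2 PRELIMINARIES

**Notations.** Let $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^TAx}$. We write $[y]_{[a,b]}$ for the point of $[a,b]$ nearest to $y$. Logarithms are natural. Numbered results without the prefix [S] are those of the present paper.

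**Problem Formulation.** An episodic MDP has a state space $\mathcal S$, a finite action space $\mathcal A$ with $|\mathcal A|\ge2$, a horizon $H$, transition kernels $P_h$, and rewards $r_h(s,a)\in[0,1]$. We put $P_hf(s,a)=\int f(s')P_h(ds'\mid s,a)$. The value of a policy $\pi$ is $V_h^\pi$, and the optimal values are $V_h^*$ and $Q_h^*$.

In episode $k\in[K]$ the agent follows $\pi^k$ and visits the pairs $(s_h^k,a_h^k)$. The total number of steps is $T=KH$, and

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

## 3 LINEAR FUNCTION APPROXIMATION

We use the model of Jin et al. (2020), as does [S].

**Assumption 1** (Linear MDP). *A known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ satisfies*

$$r_h(s,a)=\langle\phi(s,a),\theta_h\rangle,\qquad P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle .$$

*Here $\|\theta_h\|_2\le\sqrt d$, and $\|\int f\,d\mu_h\|_2\le\sqrt d\,\|f\|_\infty$ for all bounded measurable $f$.*

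The last condition is the usual reading of "$\|\mu_h(\mathcal S)\|_2\le\sqrt d$" for signed measures, and it is the one used in [S, Lemma F.4]. For a failure probability $\delta\in(0,1)$, we abbreviate

$$\phi_h^k=\phi(s_h^k,a_h^k),\qquad L=d\log(1+K/d),\qquad \ell=\log(3dT/\delta).$$

Note that $L\ge\log(1+K)\ge\log 2$ and $\ell\ge1$.

### 3.1 ALGORITHM: OPORS WITH MIXING

---

**Algorithm 1** OPORS with mixing weight $\gamma$

**Input:** stepsize $\alpha>0$, radius $\beta>0$, switching parameter $\eta>1$, and $\gamma\in[0,1]$.

Let $\pi_h^0$ be uniform and $V_{H+1}^k=0$. For $k=1,\dots,K$:

1. Set $\Lambda_h^k=I+\sum_{i<k}\phi_h^i(\phi_h^i)^T$ for all $h$.
2. Call $k$ a *switch* if $k=1$, or if $\det\Lambda_h^k\ge\eta\det\Lambda_h^{\bar k}$ for some $h$, where $\bar k$ is the preceding switch.
3. If $k$ is a switch, compute for $h=H,\dots,1$:

$$\begin{aligned}
\hat w_h^k&=(\Lambda_h^k)^{-1}\sum_{i<k}\phi_h^i\big(r_h(s_h^i,a_h^i)+V_{h+1}^k(s_{h+1}^i)\big),\\
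b_h^k(s,a)&=\beta\|\phi(s,a)\|_{(\Lambda_h^k)^{-1}},\\
Q_h^k(s,a)&=\big[\phi(s,a)^T\hat w_h^k+b_h^k(s,a)\big]_{[0,H-h+1]},\\
\pi_h^k(a\mid s)&\propto\Big((1-\gamma)\pi_h^{k-1}(a\mid s)+\frac{\gamma}{|\mathcal A|}\Big)\exp\big(\alpha Q_h^k(s,a)\big),\\
V_h^k(s)&=\langle Q_h^k(s,\cdot),\pi_h^k(\cdot\mid s)\rangle .
\end{aligned}$$

4. If $k$ is not a switch, keep $b,Q,\pi,V$ from episode $k-1$.
5. Run $\pi^k$ for one episode.

---

**Policy Update.** With $\gamma=0$, this is exactly [S, Algorithm 1] with its prescribed regularization $\lambda=1$. Taking $\gamma>0$ is the fixed-share device of Herbster & Warmuth (1998). It limits how far old estimates can suppress an action.

### 3.2 REGRET ANALYSIS

**Theorem 3.1** (Regret bound with mixing). *Under Assumption 1, let $\eta>1$, $\gamma\in(0,1]$, and*

$$\beta\ge\beta_0:=20\,dH\sqrt\ell,\qquad \alpha\ge\frac{3\sqrt K\log(|\mathcal A|/\gamma)}{\beta}.$$

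*Then Algorithm 1 makes at most $1+HL/\log\eta$ switches, and with probability at least $1-\delta$,*

$$\mathrm{Regret}(K)\le4\beta H\sqrt{\eta KL}.$$

The radius prescribed in [S, Theorem 3.1] is

$$\beta_{\mathrm S}=\frac{C_l\,d^{3/2}H^{3/2}}{\log\eta}\sqrt{\log\Big(1+\frac Kd\Big)\log\frac{dT\log|\mathcal A|}{\delta\log\eta}},$$

which we read as $0$ if the last logarithm is negative.

**Corollary 3.2** (The bound claimed in [S]). *Let $\gamma=1/2$, $\eta>1$ and $\alpha\ge\sqrt K\log|\mathcal A|$. Each of the following bounds holds with probability at least $1-\delta$.*

1. *With $C_l=30$ and $\beta=\max\{\beta_{\mathrm S},\beta_0\}$, the regret is $\tilde O\big(\frac{\eta}{\log\eta}d^2H^2\sqrt T\big)$. Here $\beta=\beta_{\mathrm S}$ whenever $K\ge7\eta^{\log\eta}$, which for $\eta=2$ means $K\ge12$.*
2. *With $\beta=\beta_0$, the regret is $\tilde O(\sqrt{\eta\,d^3H^3T})$.*

**Discussion of Theorem 3.1.** No upper bound on $\alpha$ is needed, and the bound in Theorem 3.1 does not involve $|\mathcal A|$. For constant $\eta$, part 2 of the corollary matches the rate of the greedy algorithm of Wang et al. (2021). It also matches the first term of the $\tilde O(\sqrt{d^3H^4K}+\sqrt{dH^5K})$ bound of Cassel & Rosenberg (2024).

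Their analysis is the simplest earlier one we know that gives $\sqrt T$ regret for efficient policy optimization in linear MDPs. It passes through a contracted MDP and online mirror descent, and it also covers adversarial losses with full information. Ours treats fixed rewards, as [S] does, and uses the fact that such large stepsizes make the corrected policy nearly greedy.

### 3.3 PROOF SKETCH

The first lemma is deterministic and holds for all inputs of Algorithm 1, including $\gamma=0$.

**Lemma 3.3** (Switches and bonuses). *There are at most $1+HL/\log\eta$ switches. Moreover, for each $h$,*

$$\sum_{k=1}^K b_h^k(s_h^k,a_h^k)^2\le2\eta\beta^2L.$$

For the other two lemmas, assume the hypotheses of Theorem 3.1 and set

$$\varepsilon=\frac{\beta}{3\sqrt K},\qquad \xi_h^k=Q_h^k-r_h-P_hV_{h+1}^k.$$

**Lemma 3.4** (Nearly greedy policies). *For all $k,h,s$, we have $0\le\max_aQ_h^k(s,a)-V_h^k(s)\le\varepsilon$.*

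This is the only property of the policy update that we use, and it serves two purposes. First, it bounds the optimization error in each episode separately. Second, it lets us replace $V_h^k$, which depends on every earlier critic, by $\max_aQ_h^k$, which has $d^2+d$ parameters. In the regression, this replacement costs only $\varepsilon\sqrt K=\beta/3$.

**Lemma 3.5** (Bellman residuals). *With probability at least $1-\delta/2$, we have $0\le\xi_h^k(s,a)\le2b_h^k(s,a)$ for all $k,h,s,a$.*

The lower bound makes $V_1^k$ optimistic up to $H\varepsilon$. The upper bound charges the remaining regret to the bonuses, which Lemma 3.3 controls. Complete proofs are in Appendices B and C.

## 4 FAILURE OF THE ORIGINAL ALGORITHM

### 4.1 THE INSTANCE

Take $d=H=2$, $\mathcal S=\{0,1\}$ and $\mathcal A=\{\mathsf g,\mathsf b\}$, with parameters $p,\Delta\in(0,1)$. Every episode starts in state $0$. Every transition has the same law $\rho$, where $\rho(1)=p$. Set

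$$\phi(1,\mathsf b)=e_2,\qquad\phi(s,a)=e_1\text{ otherwise},\qquad\theta_1=0,\qquad\theta_2=\Delta e_1 .$$

Assumption 1 holds with $\mu_h=(\rho,\rho)$. An episode earns $\Delta$ unless the agent plays $\mathsf b$ in state $1$ at step $2$. Hence episode $k$ has regret $p\Delta\,\pi_2^k(\mathsf b\mid1)$.

### 4.2 REGRET ANALYSIS

**Theorem 4.1** (Lower bound for OPORS). *Let $\gamma=0$, $\alpha>0$, $\beta\ge1$, $\eta>1$, $p\in(0,1/10)$ and $K\ge22\eta\beta^2$. Put*

$$N=1+\frac{4\log(1+K/2)}{\log\eta},\qquad\Delta=\frac1{N\sqrt{11\eta}}.$$

*On the instance above, with probability at least $1-10p$, Algorithm 1 has*

$$\mathrm{Regret}(K)\ge\frac{pK}{4N\sqrt{11\eta}}.$$

**Discussion of Theorem 4.1.** Fix any $C_l>0$, $\eta>1$ and $\delta\in(0,1)$, and choose $p<(1-\delta)/10$. Then $\beta_{\mathrm S}=\Theta(\log K)$, so the theorem applies with $\beta=\beta_{\mathrm S}$ for all large $K$. The regret is $\Omega(K/\log K)$ with probability greater than $\delta$, however $\alpha$ depends on $K$. This contradicts [S, Theorem 3.1], whose $\tilde O(\sqrt K)$ bound is uniform over linear MDPs.

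The error is in the proof of [S, Lemma 3.4], in Appendix B of [S]. A difference of two KL divergences is multiplied there by the epoch length $k_{i+1}-k_i$. That length is then replaced by $K$ so that the sum telescopes. The differences can be negative, so the replacement need not give an upper bound.

### 4.3 PROOF SKETCH

Without mixing, the policy is determined by the unweighted sum of at most $N$ critics. The feature $e_2$ is rare, so $\mathsf b$ keeps a bonus at least as large as that of $\mathsf g$. Each critic therefore favors $\mathsf g$ by at most $\Delta$. One early critic favors $\mathsf b$ by a constant, and the others cannot make up this deficit. Appendix D gives the full proof.

## 5 CONCLUSION

The regret bound claimed for OPORS fails because a few early critics can outweigh all later ones. Mixing with the uniform policy restores the bound and makes its proof elementary. The result of [S] for general function approximation relies on the same lemma as its linear result. We neither prove nor refute that result here.

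## REFERENCES

[S] Anonymous. Provably efficient policy optimization with rare policy switches. Manuscript.

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

A. Cassel and A. Rosenberg. Warm-up free policy optimization: Improved regret in linear Markov decision processes. *NeurIPS*, 2024. arXiv:2407.03065.

M. Gao, T. Xie, S. S. Du, and L. F. Yang. A provably efficient algorithm for linear Markov decision process with low switching cost. arXiv:2101.00494, 2021.

A. Ghosh, X. Zhou, and N. Shroff. Provably efficient model-free constrained RL with linear function approximation. *NeurIPS*, 2022. arXiv:2206.11889.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

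C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

E. Johnson, C. Pike-Burke, and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. arXiv:2302.11381, 2023.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

U. Sherman, A. Cohen, T. Koren, and Y. Mansour. Rate-optimal policy optimization for linear Markov decision processes. *ICML*, 2024. arXiv:2308.14642.

K. Tan, W. Fan, and Y. Wei. Actor-critics can achieve optimal sample efficiency. arXiv:2505.03710, 2025.

T. Wang, D. Zhou, and Q. Gu. Provably efficient reinforcement learning with linear function approximation under adaptivity constraints. *NeurIPS*, 2021. arXiv:2101.02195.

L. Xiao. On the convergence rates of policy gradient methods. arXiv:2201.07443, 2022.

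A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.

H. Zhong and T. Zhang. A theoretical analysis of optimistic proximal policy optimization in linear Markov decision processes. *NeurIPS*, 2023. arXiv:2305.08841.

# A ADDITIONAL RELATED WORKS

**RL with Linear Function Approximation.** The optimism argument and the parametrization of greedy value functions are due to Jin et al. (2020). Determinant-based switching comes from Abbasi-Yadkori et al. (2011). Wang et al. (2021) and Gao et al. (2021) brought rare switching to linear MDPs. Our proof treats Algorithm 1 as a small perturbation of the algorithm of Wang et al.

**Policy Optimization.** Ghosh et al. (2022) use a softmax of the current critic in constrained linear MDPs. This corresponds to $\gamma=1$ with an update in every episode. They also use closeness to the greedy policy for optimism, but they cover the softmax class for concentration. Tan et al. (2025) combine policy resets with a rarely updated critic that targets $Q^*$. The use of large stepsizes to imitate greedy updates appears in Xiao (2022) and Johnson et al. (2023).

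**Proof Techniques.** An exponential moment with a quadratic offset is a standard tool for least squares; see Russo & Van Roy (2013). We absorb the gap in Lemma 3.4 in the way Zanette et al. (2020) absorb misspecification. The trace bound in Lemma 3.3 is a blockwise form of the log-determinant argument of Hazan et al. (2007). Our contributions are the counterexample and the short combination of these ideas.

# B PROOF OF LEMMA 3.4

*Proof.* The lower bound holds because $V_h^k(s)$ is an average of $Q_h^k(s,\cdot)$. For the upper bound, it suffices to consider a switch $k$.

Write $q=Q_h^k(s,\cdot)$ and $\pi=\pi_h^k(\cdot\mid s)=\nu e^{\alpha q}/Z$. Here $\nu$ is the mixture in the update and $Z=\sum_a\nu(a)e^{\alpha q(a)}$. The condition on $\alpha$ gives $\nu(a)\ge\gamma/|\mathcal A|\ge e^{-\alpha\varepsilon}$ for every $a$. Keeping only a maximizing action in $Z$, we obtain

$$\alpha\langle q,\pi\rangle=\log Z+D_{KL}(\pi\|\nu)\ge\log Z\ge\alpha\max_aq(a)-\alpha\varepsilon.\qquad\square$$

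**Remark B.1** (A second repair). One may instead keep $\gamma=0$ and use the stepsize $\alpha_j=\varepsilon^{-1}(1+H/\varepsilon)^{j-1}\log|\mathcal A|$ at the $j$-th switch. Since $0\le Q\le H$, the previous policy gives each action probability at least

$$|\mathcal A|^{-1}\exp\Big(-H\sum_{i<j}\alpha_i\Big)=e^{-\alpha_j\varepsilon}.$$

The proof above then applies. Thus the bound of Theorem 3.1 also holds for the original update rule with these growing stepsizes.

# C ANALYSIS FOR THEOREM 3.1

We use two classical facts.

- **Hoeffding's lemma.** A mean-zero variable $Y$ confined to an interval of length $c$ satisfies $\mathbb Ee^{tY}\le e^{t^2c^2/8}$ for all real $t$.
- **Azuma–Hoeffding inequality.** A sum of $K$ martingale differences, each conditionally confined to an interval of length $c$, exceeds $t>0$ with probability at most $e^{-2t^2/(Kc^2)}$.

## C.1 PROOF OF LEMMA 3.3

*Proof.* For $k\le K+1$, the trace of $\Lambda_h^k$ is at most $d+K$, so AM–GM gives $\log\det\Lambda_h^k\le L$. Each $\log\det\Lambda_h^k$ starts at $0$ and is nondecreasing in $k$. Their sum over $h$ grows by at least $\log\eta$ from one switch to the next. This proves the first claim.

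Now fix $h$. Let $j$ be a switch, and let $j'$ be the last episode before the next switch, or $K$ if there is none. Put $A=\Lambda_h^j$ and $B=\Lambda_h^{j'+1}$. The switching rule gives $\det\Lambda_h^{j'}\le\eta\det A$. The final rank-one update multiplies the determinant by $1+\|\phi_h^{j'}\|^2_{(\Lambda_h^{j'})^{-1}}\le2$.

The eigenvalues $\sigma_i$ of $A^{-1/2}BA^{-1/2}$ are therefore at least $1$ and have product at most $2\eta$. In particular, $\sigma_i-1\le\sigma_i\log\sigma_i\le2\eta\log\sigma_i$. Hence

$$\sum_{k=j}^{j'}\|\phi_h^k\|_{A^{-1}}^2=\operatorname{tr}\big(A^{-1}(B-A)\big)=\sum_i(\sigma_i-1)\le2\eta\log\frac{\det B}{\det A}.$$

Multiply by $\beta^2$ and sum over the switches $j$. The logarithms telescope to $\log\det\Lambda_h^{K+1}\le L$. $\square$

## C.2 PROOF OF LEMMA 3.5

*Proof.* Fix $(k,h)$ and write $\zeta_i(f)=f(s_{h+1}^i)-P_hf(s_h^i,a_h^i)$. For $z=(u,v,M)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{d\times d}$, define $y_i=\langle u,\phi_h^i\rangle$ and

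$$f_z(s)=\max_a\big[\phi(s,a)^Tv+\|M\phi(s,a)\|_2\big]_{[0,H-h]},\qquad G(z)=\sum_{i<k}\Big(y_i\zeta_i(f_z)-\frac{y_i^2}4\Big).$$

**Step 1: One union bound.** Fix $z$. Given the history up to $(s_h^i,a_h^i)$, the variable $\zeta_i(f_z)$ has mean zero and lies in an interval of length $H$. Applying Hoeffding's lemma to one summand at a time gives $\mathbb Ee^{2G(z)/H^2}\le1$. Hence $\mathbb P(G(z)>t)\le e^{-2t/H^2}$.

Let $R=\beta+3dT$ and $\tau=R^{-3}$. The cube $\{\|z\|_\infty\le R\}$ has dimension at most $3d^2$. It contains a grid of at most $\lceil R^4\rceil^{3d^2}\le R^{15d^2}$ points that approximates each of its points within $\tau$ in every coordinate.

On the cube, $|y_i|\le dR$ and $|\zeta_i(f_z)|\le H\le R$. Rounding to the grid changes $y_i$ by at most $d\tau$ and $f_z$ by at most $2d\tau$, so it changes $\zeta_i(f_z)$ by at most $4d\tau$. It therefore changes $G$ by at most $6Kd^2R\tau\le1$.

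Take $t=8d^2H^2\log(R/\delta)$. A union bound over the grid and the $T$ pairs $(k,h)$ has total failure probability at most $TR^{15d^2}(\delta/R)^{16d^2}\le\delta/2$. Outside this event, for all $(k,h)$ and all $z$ in the cube,

$$G(z)\le9d^2H^2\log(R/\delta)\le9d^2H^2\ell+3dH\beta\le\beta^2/4.\tag{1}$$

Here we used $\log(R/\delta)\le\ell+\beta/(3dH)$ and $\beta\ge20dH\sqrt\ell$.

**Step 2: The normal equations.** Assume (1), and let $k$ be a switch. Put $V=V_{h+1}^k$ and $w=\theta_h+\int V\,d\mu_h$. Then $r_h+P_hV=\phi^Tw$ and $\|w\|_2\le H\sqrt d$. Choose

$$u=\hat w_h^k-w,\qquad z=\big(u,\ \hat w_{h+1}^k,\ \beta(\Lambda_{h+1}^k)^{-1/2}\big),$$

with $z=(u,0,0)$ if $h=H$. Every $\hat w$ has norm at most $T$, because $\Lambda\succeq I$ and the regression targets lie in $[0,H]$. The matrix in $z$ has entries of absolute value at most $\beta$. Thus $z$ lies in the cube.

For $h<H$ we have $f_z=\max_aQ_{h+1}^k(\cdot,a)$, and for $h=H$ we have $f_z=V=0$. Lemma 3.4 gives $0\le f_z-V\le\varepsilon$, so $|\zeta_i(V-f_z)|\le\varepsilon$.

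The definition of $\hat w_h^k$ says that $\Lambda_h^ku=\sum_{i<k}\phi_h^i\zeta_i(V)-w$. Let $U=\|u\|_{\Lambda_h^k}$, so that $U^2=\|u\|_2^2+\sum_{i<k}y_i^2$. Taking the inner product with $u$ and applying (1) and Cauchy–Schwarz,

$$\begin{aligned}
U^2&=G(z)+\frac14\sum_{i<k}y_i^2+\sum_{i<k}y_i\zeta_i(V-f_z)-\langle u,w\rangle\\
&\le\frac{\beta^2}4+\frac{U^2}4+\big(\varepsilon\sqrt K+H\sqrt d\big)U\ \le\ \frac{(\beta+U)^2}4 .
\end{aligned}$$

The last step uses $\varepsilon\sqrt K+H\sqrt d\le\beta/3+\beta/20\le\beta/2$. It follows that $U\le\beta$, and so $|\phi^Tu|\le b_h^k$ everywhere.

Thus $\phi^T\hat w_h^k+b_h^k$ lies in $[\phi^Tw,\ \phi^Tw+2b_h^k]$. Clipping keeps it in this interval, since $\phi^Tw\in[0,H-h+1]$. This proves the claim at switches. Between switches, $\xi_h^k$ and $b_h^k$ do not change. $\square$

## C.3 PROOF OF THEOREM 3.1

*Proof.* The number of switches is bounded in Lemma 3.3.

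On the event of Lemma 3.5, backward induction gives $V_h^*\le V_h^k+(H-h+1)\varepsilon$. Indeed, the inequality for $h+1$ and $\xi_h^k\ge0$ imply $Q_h^*\le Q_h^k+(H-h)\varepsilon$. Maximizing over actions and applying Lemma 3.4 gives the inequality for $h$.

Let $X_k=\sum_h\xi_h^k(s_h^k,a_h^k)$, and let $\mathbb E_k$ condition on the earlier episodes and on $s_1^k$. Averaging over actions and transitions,

$$\mathbb E_kX_k=\mathbb E_k\sum_{h=1}^H\big(V_h^k(s_h^k)-V_{h+1}^k(s_{h+1}^k)-r_h(s_h^k,a_h^k)\big)=V_1^k(s_1^k)-V_1^{\pi^k}(s_1^k).$$

We always have $|X_k|\le H^2$. By Azuma–Hoeffding, $\sum_k(\mathbb E_kX_k-X_k)\le H^2\sqrt{2K\ell}$ except with probability $e^{-\ell}\le\delta/2$. On both events,

$$\begin{aligned}
\mathrm{Regret}(K)&\le KH\varepsilon+H^2\sqrt{2K\ell}+2\sum_{h,k}b_h^k(s_h^k,a_h^k)\\
&\le\beta H\sqrt K\Big(\frac13+\frac{\sqrt2}{20}+2\sqrt{2\eta L}\Big)\ \le\ 4\beta H\sqrt{\eta KL}.
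\end{aligned}$$

The second inequality uses Cauchy–Schwarz and Lemma 3.3. The third uses $\eta L\ge\log2$. $\square$

## C.4 PROOF OF COROLLARY 3.2

*Proof.* Since $\beta\ge20$ and $\log(2|\mathcal A|)\le2\log|\mathcal A|$, the condition on $\alpha$ in Theorem 3.1 holds. Substituting $\beta_0$ gives part 2. Substituting $\max\{\beta_{\mathrm S},\beta_0\}$ gives

$$\tilde O\Big(\sqrt\eta\Big(1+\frac1{\log\eta}\Big)d^2H^2\sqrt T\Big).$$

This implies the bound in part 1, because $\log\eta\le\sqrt\eta$.

Finally, suppose $K\ge7\eta^{\log\eta}$. Then $L\ge\log^2\eta$. Also $K\ge7\log^2\eta$, so the last logarithm in $\beta_{\mathrm S}$ is at least $\ell/2$. Hence $\beta_{\mathrm S}\ge30\,dH\sqrt{\ell/2}\ge\beta_0$. $\square$

# D ANALYSIS FOR THEOREM 4.1

We use the maximal inequality for sample means. If $Y_1,Y_2,\dots$ are i.i.d. and nonnegative with mean $p$, then for every $c>0$,

$$\mathbb P\Big(\sup_n\frac1n\sum_{i\le n}Y_i>c\Big)\le\frac pc .$$

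This is Doob's inequality for the reversed martingale of sample means.

*Proof.* The indicators $\mathbf 1\{s_2^k=1\}$ are i.i.d. with mean $p$, whatever the agent does. With probability at least $1-10p$, for every $n$, at most $n/10$ of the first $n$ episodes reach state $1$ at step $2$. We work on this event.

**Step 1: No critic favors $\mathsf g$ by more than $\Delta$.** At a switch $k$, let $n=k-1$. Let $n_1$ and $n_2$ count the earlier occurrences of $e_1$ and $e_2$ at step $2$. Then $n_2\le n/10$ and $n_1\ge9n/10$. Since $\Lambda_2^k=\operatorname{diag}(1+n_1,1+n_2)$,

$$D_k:=Q_2^k(1,\mathsf b)-Q_2^k(1,\mathsf g)=\min\Big\{1,\frac\beta{\sqrt{1+n_2}}\Big\}-\min\Big\{1,\frac{\Delta n_1}{1+n_1}+\frac\beta{\sqrt{1+n_1}}\Big\}.$$

As $n_2\le n_1$, we get $D_k\ge-\Delta$.

**Step 2: One early critic strongly favors $\mathsf b$.** Let $j$ be the last switch with $j-1<10\beta^2$. Then $\eta j<11\eta\beta^2\le K/2$. Only $e_1$ occurs at step $1$, so $\det\Lambda_1^k=k$. The next switch $k_0$ therefore exists and satisfies $k_0\le\lceil\eta j\rceil$. With $n=k_0-1$,

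$$10\beta^2\le n\le11\eta\beta^2\le K/2.$$

At this switch, $1+n_2\le n/5$ and $\beta\sqrt{5/n}\le1$. Hence

$$D_{k_0}\ge\big(\sqrt5-\sqrt{10/9}\big)\frac\beta{\sqrt n}-\Delta\ge\frac1{\sqrt{11\eta}}-\Delta=(N-1)\Delta .$$

**Step 3: The policy never recovers.** By Lemma 3.3 there are at most $N$ switches. Since $\gamma=0$ and the initial policy is uniform, every $k\ge k_0$ satisfies

$$\log\frac{\pi_2^k(\mathsf b\mid1)}{\pi_2^k(\mathsf g\mid1)}=\alpha\sum_{\text{switches }i\le k}D_i\ \ge\ \alpha\big((N-1)\Delta-(N-1)\Delta\big)=0.$$

Thus $\pi_2^k(\mathsf b\mid1)\ge1/2$ in each of the last $K-n\ge K/2$ episodes. Each of them has regret at least $p\Delta/2$, so $\mathrm{Regret}(K)\ge p\Delta K/4$. $\square$
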